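# What feedforward inhibition can and cannot do to stochastic synchrony in phase oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Purkinje cells might be synchronized by the parallel fibers they share, but each excitatory event is followed by delayed inhibition. Verduzco-Flores proposed lumping both effects into one equivalent phase response curve (PRC). This paper determines how far that reduction can go for phase oscillators with Poisson input. I consider circuits that answer each input spike with finitely many delayed, invertible phase resets, where the first PRC is nowhere flat and the last nowhere has the integrate-and-fire form. All nonconstant analytic PRCs meet these two shape conditions.

Within this class, the spike count under a given input, known up to $o(\sqrt t)$, determines every delay and every PRC up to explicit trivial changes. No single PRC reproduces that count. Moreover, identical cells with a common input synchronize exponentially fast, up to the rotational symmetry of their PRCs, at every frequency. This holds even when inhibition exactly undoes each isolated excitation. Synchronization and the absence of an equivalent PRC extend to synapses of finite duration with nonconstant analytic PRCs, provided excitation starts first and inhibition ends last.

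For weak smooth pairs of excitatory and inhibitory impulses, the equivalent PRC predicts synchrony correctly at leading order unless the pair is balanced. At balance I find a fourth-order Lyapunov exponent, and a phase-difference law that involves the square of the input correlation.

## 1 Introduction

A neuron in the cerebellar nuclei is sensitive to synchrony among the Purkinje cells that inhibit it [1]. Purkinje cells along a beam of parallel fibers can fire synchronously during behavior [2], which points to their shared input as a cause. Those fibers also drive interneurons, so a spike that excites a Purkinje cell inhibits it shortly afterwards [3].

Synchronization of uncoupled oscillators by shared random input is known as stochastic synchrony. Its theory covers weak white noise [4], Poisson impulses [5], partially shared input [6, 7], weak colored noise [8], and white noise of any strength [9]. For independent invertible phase resets, Antonov [10] and Malicet [11] obtained general criteria.

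Verduzco-Flores [12] asked how feedforward inhibition fits into this theory. He replaced the excitatory and delayed inhibitory responses by an approximate *equivalent PRC*, and supported the replacement with simulations. Two basic questions were left open. Can the replacement be made exact? And if the equivalent PRC vanishes, has inhibition abolished synchrony?

Existing results do not decide either question. Leading-order formulas give a zero exponent when the two responses cancel. The criteria in [10, 11] leave aside systems that preserve a phase distribution, which is just what a successful cancellation would produce. Such exceptions are real. Cancellation is perfect if the responses to different spikes are kept from overlapping, and the analogous linear problems have exceptional energies with zero Lyapunov exponent [13, 14].

I obtain three groups of results.

The first is a rigidity theorem (Theorem 1). It concerns circuits with any finite number of invertible impulses per input spike, under a mild condition on the first and last PRCs that I call regularity. Two regular circuits whose spike counts agree to $o(\sqrt t)$ are essentially identical, and no circuit of shorter duration can imitate a regular one. For one excitatory and one inhibitory impulse, Proposition 5 characterizes the existence of an exact equivalent PRC without assuming regularity.

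The second says that regular circuits cannot cancel synchrony between identical cells with the same input (Theorem 2). There are no exceptional frequencies or delays, and the impulses need not be weak. Theorem 3 gives a version for analytic PRCs and synapses of finite duration.

The third is quantitative (Theorem 4). For weak smooth impulses it shows when the equivalent PRC gives the right amount of synchrony, and supplies the missing term when it does not.

The idea behind Theorems 1–3 is to use two extra inputs as a probe. The response to one is ending just as the response to the other begins. Their failure to commute reveals the state of the oscillator at that instant, even in the middle of other responses.

## 2 Models

The first subsection defines circuits and their equivalence. The second turns equivalence into an identity between maps. The third solves that identity in stages, ending with the rigidity theorem.

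### 2.1 Feedforward circuits, and their response maps

Phases are real numbers, and a cell fires when its phase crosses an integer. Its net spike count therefore differs from its phase advance by less than one.

Let $\mathcal G$ be the group of increasing homeomorphisms $F$ of $\mathbb R$ with $F(\theta+1)=F(\theta)+1$. Products denote composition. Put
$$R_u(\theta)=\theta+u,\qquad F^u=R_{-u}FR_u .$$
Superscripts will denote this shift, except for inverses and where powers are indicated. The *displacement* $F(\theta)-\theta$ has oscillation less than one. A *period* of $F$ is a period of its displacement, that is, a number $\ell$ with $F^\ell=F$.

A PRC is a continuous, 1-periodic, piecewise $C^1$ function $\Delta$ such that $1+\Delta'$ lies between two positive constants. Thus $F=\mathrm{id}+\Delta$ belongs to $\mathcal G$.

A *circuit* consists of a frequency $\omega>0$, delays $0=d_1<\dots<d_m=D$, and PRCs $\Delta_1,\dots,\Delta_m$. I call $D$ its *span*. An input spike at time $s$ causes the reset $\theta\mapsto F_j(\theta)$ at time $s+d_j$, for each $j$. Between impulses, $\dot\theta=\omega$. Input spikes form a Poisson process of rate $r>0$ on $[0,\infty)$.

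The model of [12] has $m=2$ and $D=d$, with PRCs $\Delta_{exc}$ and $\Delta_{inh}$. The simplest equivalent PRC proposed there is
$$\Delta_{eq}(\theta)=\Delta_{exc}(\theta)+\Delta_{inh}\big(\theta+\Delta_{exc}(\theta)+\omega d\big).\tag{1}$$

A circuit is **regular** if $m\ge2$, $\Delta_1$ is not constant on any interval, and there is no interval on which
$$1-1/F_m'(\theta)=\beta e^{\mu\theta}\tag{2}$$
for constants $\beta,\mu$. Equation (2) is the form produced by a fixed voltage jump in a leaky integrate-and-fire neuron below threshold. The case $\beta=0$ is a flat PRC.

A nonconstant analytic PRC never satisfies (2), because the left side is analytic and has a zero without vanishing identically. The same argument on $(0,1)$ covers the half sinusoids used in [12]. Regularity asks nothing of the intermediate PRCs.

Two circuits are **equivalent** if, when they receive the same input train,
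$$\big(\theta(t)-\tilde\theta(t)\big)/\sqrt t\to0\quad\text{in probability}.$$
A tilde always marks the second circuit. This is a weak requirement, since it allows an unbounded number of missed or extra spikes.

Call a finite set $w$ of input times *generic* if all the times $s+d_j$, with $s\in w$, are distinct. In the coordinate $x=\theta-\omega t$, an impulse of type $j$ at time $t$ acts by $F_j^{\omega t}$. The *response map* $S(w)$ is the product of the maps $F_j^{\omega(s+d_j)}$, with later impulses on the left. It depends continuously on generic $w$, and
$$S(w+t)=S(w)^{\omega t},\qquad S(w\cup v)=S(v)S(w)\ \text{ if }\min v>\max w+D.\tag{3}$$
Below, all sets of input times are generic for the circuits under discussion.

### 2.2 Equivalence as an identity between response maps

The next lemma combines Erdős's antichain argument [15] with a supremum construction used by Ghys [16]. A related dichotomy for quasimorphisms appears in [17].

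**Lemma 1.** *Two circuits are equivalent if and only if $\tilde\omega=\omega$ and there is an $\alpha$ such that $\tilde S(w)=S(w)^\alpha$ for every $w$.*

*Proof.* Let $L$ exceed both spans. Put $X(t)=\theta(t)-\tilde\theta(t)$ and $q(w)=S(w)(0)-\tilde S(w)(0)$. If $q$ is bounded, then
$$|X(t)-(\omega-\tilde\omega)t|\le \text{const}\cdot\big(1+\text{number of inputs in }[t-L,t]\big),\tag{4}$$
because only those inputs have impulses pending. This proves sufficiency.

Now assume equivalence, and suppose that $q$ is unbounded. Translating $w$ changes $q$ by less than 2. After exchanging the circuits if necessary, there is therefore a $T$ for which the set $\mathcal W$ of patterns $w\subset(0,T-L)$ with $q(w)>5$ has positive probability.

Divide $[0,t]$ into slots of length $L+T$, ignoring a remainder. Call a slot *free* if it is empty, or if it consists of a silence of length $L$ followed by a pattern in $\mathcal W$. The number $n$ of free slots is asymptotic to a positive multiple of $t$. Condition on their positions, on the input outside them, and on a candidate pattern from $\mathcal W$ for each one. The free slots are then switched on independently, with a fixed probability in $(0,1)$.

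Switching on a pattern $w$ changes the phase at the end of its slot by $S(w)(0)$, with an error less than 1. The later evolution is an element of $\mathcal G$, so it adds another error less than 1. The same holds for the second circuit. Hence $X(t)$ increases by more than $q(w)-4>1$, whatever the other slots contain.

The sets $A$ of active slots for which $X(t)$ lies in a given unit interval thus form an antichain. An antichain satisfies $\sum_A\binom n{|A|}^{-1}\le1$ [18]. Its probability is therefore at most the largest binomial probability, which is $O(n^{-1/2})$. It follows that
$$\limsup_{t\to\infty}\mathbb P\big(|X(t)|\le\eta\sqrt t\big)\le\text{const}\cdot\eta$$
for every $\eta>0$, contradicting equivalence. So $q$ is bounded, and (4) gives $\tilde\omega=\omega$.

The function $h(x)=\sup_w\tilde S(w)^{-1}S(w)(x)$ is then finite. By (3) it commutes with all translations, so $h=R_{-\alpha}$ for some $\alpha$. Fix $w_0$. For large integers $j$, (3) gives $S(w_0\cup(w+j/\omega))=S(w)S(w_0)$, and likewise for $\tilde S$. Taking the supremum over $w$ yields
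$$R_{-\alpha}S(w_0)\le\tilde S(w_0)R_{-\alpha}.$$
So the mean displacement of $S(w_0)$ is at most that of $\tilde S(w_0)$. Exchanging the circuits shows that the means are equal. The displayed inequality is therefore an equality. ∎

### 2.3 Recovering a circuit using overlapping inputs

Fix a regular circuit, and write
$$E=F_1,\qquad I=F_m,\qquad C(W)=E^{-1}WEW^{-1}.$$
The first stage shows that the commutator of $E$ and $I$ is sensitive to their relative timing.

**Lemma 2.** *There are no open intervals $U,J$ such that $C(I^u)(y)$ is independent of $u\in J$ for every $y\in U$.*

*Proof.* Suppose there are. Put $\psi=E\,C(I^{u_0})$ for some $u_0\in J$. Then $I^u(E(x))=\psi(I^u(x))$ on a nonempty open set of pairs $(x,u)$. Shrink this set to avoid the curves on which a derivative jumps. Since $I^u(x)=x+\Delta_m(x+u)$, differentiation in $x$ and in $u$ gives
$$I'(E(x)+u)\,E'(x)=\psi'\,I'(x+u),\qquad I'(E(x)+u)-1=\psi'\,\big(I'(x+u)-1\big),$$
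where $\psi'$ is evaluated at $I^u(x)$. Divide the second equation by the first. With $V=1-1/I'$ and $y=x+u$, we obtain
$$V\big(y+\Delta_1(x)\big)=E'(x)V(y)$$
on an open rectangle of pairs $(x,y)$.

By regularity we may assume $V(y)\ne0$ there, and the values $\Delta_1(x)$ fill an interval. For $c_1,c_2$ in that interval, $\log|V(y+c_1)|-\log|V(y+c_2)|$ does not depend on $y$. A continuous function whose small increments do not depend on the base point is affine. Thus (2) holds on an interval, a contradiction. ∎

The second stage identifies the maps that commute with these commutators. Let $\mathcal Z_\delta$ be the group of all $z\in\mathcal G$ that commute with $C(W)$ for every
$$W=I^{u_n}\cdots I^{u_1},\qquad 0<u_1<\dots<u_n<\delta.\tag{5}$$
These groups grow as $\delta$ decreases.

**Lemma 3.** *For every $\delta>0$, each element of $\mathcal Z_\delta$ is a translation.*

*Proof.* Two facts will be used. First, a continuous path in the boundary of a closed subset of $\mathbb R$ is constant. Second, for fixed $y$, neither $I^u(y)$ nor $(I^u)^{-1}(y)$ is constant on an interval of $u$, because $\Delta_m$ is nowhere flat.

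Let $z\in\mathcal Z_\delta$ and $0<u<\delta$. The identity
$$C(I^uW)=C(I^u)\,I^u\,C(W)\,(I^u)^{-1}$$
shows that $z_u:=(I^u)^{-1}zI^u$ belongs to $\mathcal Z_u$.

Suppose that $z$ has a fixed point and is not the identity. The boundary $K$ of its fixed set is then nonempty. For $\delta/2<u<\delta$, the boundary of the fixed set of $z_u$ is $(I^u)^{-1}K$. It is preserved by every $C(I^v)$ with $0<v<\delta/2$. So $C(I^v)(y)$ is independent of $v$ for each $y\in(I^u)^{-1}K$. As $u$ varies these points cover an interval, contradicting Lemma 2.

Hence, in the group $\mathcal Z=\bigcup_\delta\mathcal Z_\delta$, only the identity has a fixed point. Hölder's theorem (see [16]) says that such a group has an injective, order-preserving homomorphism to $(\mathbb R,+)$. When normalized to send $R_1$ to 1, this homomorphism is the translation number. That number is invariant under conjugation in $\mathcal G$, so $z_u=z$. Thus $z$ commutes with $I^u$ for $0<u<\delta$.

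Finally, let $0<v<\delta/2$. Both $z$ and $z^v$ commute with $I^u$ for $\delta/2<u<\delta$, so these maps preserve the closed set $\{z=z^v\}$. This set is nonempty, since $z$ and $z^v$ have the same mean displacement. By the two facts above it has no boundary point. Therefore $z=z^v$ for all small $v$, and $z$ is a translation. ∎

The third stage applies the probe.

**Lemma 4.** *Suppose that a regular circuit of span $D$ and another circuit of span at most $D$ have the same frequency and the same response maps. Insert zero PRCs so that their lists of delays agree. Then $\tilde\Delta_j=\Delta_j+c_j$, where the constants $c_j$ sum to zero and each is a period of every $\Delta_i$.*

*Proof.* Let $Q_t(w)$ be the product of the impulses caused by $w$ before time $t$. Fix $w$ and $t\notin w$ with $w\cup\{t\}$ generic. Choose $\sigma>0$ smaller than all gaps $d_{j+1}-d_j$, and such that no impulse of $w$ falls in $[t,t+\sigma]$.

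Given $W$ as in (5) with $\delta=\omega\sigma$, let $v$ consist of the input times $t-D+u_i/\omega$. The last impulses of $v$ fall in $(t,t+\sigma)$, and all its other impulses precede $t$. An input at time $t$ has its first impulse at $t$, and all its others after $t+\sigma$. Consequently, with $Q=Q_t(w)$,
$$\begin{aligned}
S(w)&=P_1Q, & S(w\cup v)&=P_1W^{\omega t}Q_*,\\
S(w\cup\{t\})&=P_2E^{\omega t}Q,\qquad & S(w\cup\{t\}\cup v)&=P_2W^{\omega t}E^{\omega t}Q_*,
\end{aligned}$$
where $Q_*=Q_t(w\cup v)$ and $P_1,P_2$ collect the impulses after $t+\sigma$. These three unknown factors cancel in the following product:
$$S(w\cup\{t\})^{-1}\,S(w\cup\{t\}\cup v)\,S(w\cup v)^{-1}\,S(w)=Q^{-1}\,C(W)^{\omega t}\,Q.\tag{6}$$

The left side is the same for both circuits. Taking $w$ empty shows that they have the same commutators $C(W)$. For general $w$, it follows that $\tilde QQ^{-1}$ commutes with $C(W)^{\omega t}$. This holds for generic $u_i$, and hence for all $u_i$ by continuity. Lemma 3 now gives
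$$\tilde Q_t(w)=Q_t(w)+\zeta,$$
where $\zeta$ is a number that changes only at the impulses of $w$.

Suppose $\zeta$ jumps from $\zeta^-$ to $\zeta^+$ at an impulse of type $j$. Then
$$\tilde\Delta_j(\theta+\zeta^-)=\Delta_j(\theta)+\zeta^+-\zeta^-\quad\text{for all }\theta.\tag{7}$$
Averaging shows that the jump always equals $c_j:=\int_0^1(\tilde\Delta_j-\Delta_j)$. Put $\zeta_j=c_1+\dots+c_j$.

For a single input, (7) holds with $\zeta^-=\zeta_{j-1}$, and $\tilde S=S$ gives $\zeta_m=0$. Now take two inputs, placed so that impulse $j$ of one falls between impulses $i$ and $i+1$ of the other. Then (7) also holds with $\zeta^-=\zeta_{j-1}+\zeta_i$. Hence every $\zeta_i$ is a period of every $\tilde\Delta_j$, and the conclusion follows. ∎

**Theorem 1 (rigidity).** *Consider a regular circuit of span $D$, and a second circuit that is either regular or of span at most $D$. They are equivalent if and only if $\tilde\omega=\omega$ and, after zero PRCs are inserted to make the delays agree,*
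$$\tilde\Delta_j(\theta)=\Delta_j(\theta+\alpha)+c_j,$$
*where $\alpha$ is a constant and the $c_j$ are common periods of all the $\Delta_i$ with $\sum_jc_j=0$. In particular, a regular circuit is not equivalent to any circuit of smaller span, and so has no exact equivalent PRC.*

*Proof.* By exchanging the circuits if necessary, assume that the second span is at most $D$. Replacing each $\Delta_j$ by $\Delta_j(\cdot+\alpha)$ preserves regularity and replaces $S(w)$ by $S(w)^\alpha$. Necessity therefore follows from Lemmas 1 and 4. Conversely, the translations $R_{c_j}$ commute with all impulses and cancel in each response map, so Lemma 1 gives equivalence. The last assertion holds because $\tilde\Delta_m$ must be nonconstant. ∎

If the PRCs of the first circuit have no common period in $(0,1)$, and all PRCs of both circuits are smaller than $1/2$ in absolute value, then every $c_j$ is zero. Only the origin of phase is then undetermined.

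For the circuit studied in [12] there is an exact criterion that does not need regularity.

**Proposition 5.** *An excitatory–inhibitory circuit with delay $d$ is equivalent to a circuit with one PRC if and only if $F_{exc}$ commutes with $F_{inh}^u$ for all $0\le u\le\omega d$. In that case (1) is an exact equivalent PRC.*

*Proof.* A circuit with one PRC satisfies $S(\{0,s\})=S(\{s\})S(\{0\})$ for $s>0$. By Lemma 1, so does any circuit equivalent to it. For $0<s<d$, cancelling the outer factors shows that $F_{inh}^{\omega d}$ commutes with $F_{exc}^{\omega s}$. With continuity at the endpoints, this is the stated condition. Conversely, these commutations allow each inhibitory impulse in $S(w)$ to be moved next to its own excitatory impulse. This produces the response map of (1). ∎

The condition holds, for example, when the supports of the two PRCs are more than $\omega d$ apart on the circle. Some hypothesis on shape is therefore necessary in Theorem 1.

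## 3 Analytical explorations of synchronization with delayed inhibition

I first reduce synchronization to a question about the periods of response maps. The later subsections treat PRC shape, synaptic time course, and input correlation in turn.

### 3.1 Details of the approach

The cells may now receive finitely many independent Poisson fibers. Each fiber has its own delays and PRCs, and the frequency $\omega$ is common to all. Let $D$ be the largest span.

Cut time at each moment when the input has been silent for exactly $D$ since its latest spike. No impulse is pending at such a moment, so the resulting *cycles* are independent and identically distributed. Each consists of an exponential wait $\tau$, followed by a burst with a geometrically distributed number of spikes. The phase map of a cycle is
$$\Phi=\Psi R_{\omega\tau},\qquad\text{with }\Psi\text{ independent of }\tau.\tag{8}$$

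I will use the following part of Malicet's Theorem E [11]. Consider independent, identically distributed circle homeomorphisms, and the closed semigroup generated by the support of their law. Suppose that this semigroup has no common fixed point and can bring any two points arbitrarily close. Then the distance between the orbits of any two given points almost surely tends to zero exponentially fast.

Say that identical cells with the same input *synchronize modulo $1/k$* if, for any two initial phases, the distance from $\theta_2(t)-\theta_1(t)$ to $\frac1k\mathbb Z$ almost surely tends to zero exponentially fast. For $k=1$ this is complete synchrony.

**Lemma 6.** *Suppose that all PRCs have period $1/k$, and that no $\ell\in(0,1/k)$ is a period of all the response maps of all the fibers. Then the cells synchronize modulo $1/k$.*

*Proof.* The maps (8) act on the circle $\mathbb R/\frac1k\mathbb Z$. They have no common fixed point, because $\tau$ is arbitrary. Any finite input pattern is a succession of bursts. So, for every nonempty $w$ and every $u$, the semigroup contains a map of the form $R_vS(w)R_u$.

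Take an arc shorter than $1/k$, and let $\ell$ be the infimum of the lengths of its images. If $\ell>0$, some $S(w)$ does not have period $\ell$. The function $S(w)(x+\ell)-S(w)(x)$ has mean $\ell$ and is not constant, so it is smaller than $\ell$ somewhere. An arc slightly longer than $\ell$, rotated into that position, is then mapped to an arc shorter than $\ell$. This contradiction gives $\ell=0$.

Malicet's theorem now gives exponential convergence at the ends of cycles. Within the $n$-th cycle, distances grow by a factor at most exponential in its number of spikes, which is almost surely $o(n)$. The ends of cycles grow linearly in $n$, so the convergence holds at all times. ∎

### 3.2 The effect of PRC shape, with heterogeneous synapses

**Theorem 2.** *Suppose identical cells share finitely many independent Poisson fibers, each acting through a regular circuit. Let $k$ be the largest integer such that all the PRCs have period $1/k$. Then the cells synchronize modulo $1/k$, for every frequency and all positive input rates.*

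*Proof.* Let $\ell$ be a period of all the response maps of one fiber. The circuit with PRCs $\Delta_j(\cdot+\ell)$ has the same response maps. Lemma 4 gives $\Delta_j(\cdot+\ell)=\Delta_j+c_j$, and averaging gives $c_j=0$. A period common to all response maps of all fibers therefore lies in $\frac1k\mathbb Z$. Lemma 6 applies. ∎

The value of $k$ is optimal, since a phase difference of $1/k$ never changes.

As an example, take any nonconstant analytic $\Delta_{exc}$ and choose the inhibition so that $F_{inh}^{\omega d}=F_{exc}^{-1}$. An isolated input then leaves no trace, and (1) is identically zero. The cells still synchronize modulo $1/k$, solely because some responses overlap.

### 3.3 The effect of synaptic time course

These conclusions do not depend on instantaneous synapses. Consider a Poisson train acting through
$$\dot\theta=\omega+\sum_s\big[g_{exc}(t-s)Z_{exc}(\theta)+g_{inh}(t-s)Z_{inh}(\theta)\big].\tag{9}$$
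Here $\omega>0$, and the PRCs $Z_{exc},Z_{inh}$ are nonconstant, real-analytic and 1-periodic. The time courses are bounded, measurable, and zero outside $[0,D]$. Excitation starts first and inhibition ends last: for some $\sigma_0>0$,
$$g_{exc}>0=g_{inh}\ \text{ on }(0,\sigma_0),\qquad g_{inh}>0=g_{exc}\ \text{ on }(D-\sigma_0,D).$$

Define $S(w)$ by solving (9) in the coordinate $x=\theta-\omega t$. These maps belong to $\mathcal G$, depend continuously on $w$, and satisfy (3). Each input has a bounded effect on the phase and on the logarithm of its derivative. The proofs of Lemmas 1 and 6 therefore apply unchanged.

**Theorem 3.** *Under these assumptions, (9) is not equivalent to any impulsive circuit of span less than $D$. Identical cells with the same input synchronize modulo $1/k$, where $k$ is the largest integer such that both PRCs have period $1/k$.*

*Proof.* **The probe.** Write $A=Z_{exc}$, $B=Z_{inh}$, and $[A,B]=AB'-A'B$. Fix $w$ and $t$, and take $v=\{t-D+\sigma\}$ with $\sigma<\sigma_0$. On $(t,t+\sigma)$, the input at $t$ contributes a field $g_1(s)A$ and the input $v$ contributes $g_2(s)B$, with $g_1,g_2>0$.

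Multiply these contributions by $p,q\in[0,1]$ respectively, and let $G_{pq}$ be the solution map across this window, with $w$ also present. Put $N_q=G_{1q}G_{0q}^{-1}$. Let $Q_t$ map the initial value of $x$ to $\theta(t)$ under the input $w$. The cancellation used in (6) shows that its left side now equals
$$(G_{00}Q_t)^{-1}\,N_0^{-1}N_1\,(G_{00}Q_t).\tag{10}$$

Let $A_s$ denote the vector field $A$ transported by the flow from time $s$ to time $t+\sigma$, and similarly for other fields. Variation of constants gives $\partial_pG_{pq}=X_{pq}\circ G_{pq}$, where
$$X_{pq}=\int g_1(s)A_s\,ds,\qquad \partial_qX_{pq}=\iint_{s<s'}g_1(s)g_2(s')\,[A_s,B_{s'}]\,ds\,ds'.$$
As $\sigma\to0$, all flows within the window tend to the identity in $C^3$, uniformly in $p,q$. There are two cases.

- If $[A,B]\not\equiv0$, put $Y=[A,B]$. Then $[A_s,B_{s'}]=Y+o(1)$.
- Otherwise, analyticity gives $B=\mu A$ with $\mu\ne0$. The entire velocity field is $\omega$ plus a multiple of $A$, so $\partial_sA_s=\omega(A')_s$. Hence $[A_s,B_{s'}]=\omega(s'-s)(Y+o(1))$, with $Y=\mu(AA''-A'^2)$. This $Y$ is nonzero, since its mean is $-2\mu\int_0^1A'^2$.

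In either case $X_{p1}-X_{p0}=\eta\,(Y+o(1))$ uniformly, for a positive number $\eta=\eta(\sigma)\to0$. The map $N_q$ is obtained by following $X_{pq}$ from $p=0$ to $p=1$, and $\|X_{pq}\|_{C^1}=O(\sigma)$. Gronwall's inequality gives $N_0^{-1}N_1=\mathrm{id}+\eta(Y+o(1))$. Thus (10) equals
$$\mathrm{id}+\eta\left(\frac{Y\circ Q_t}{Q_t'}+o(1)\right).\tag{11}$$

**Nonequivalence.** Take $w$ empty. For a circuit of span less than $D-\sigma$, the left side of (6) is the identity by (3). For small $\sigma$, (11) is not the identity. Lemma 1 excludes equivalence.

**Synchronization.** Suppose $1/n$ is a period of all response maps. By (11), it is a period of the function $Y\circ Q_t/Q_t'$. Taking $w$ empty shows that it is a period of $Y$. Now take $w=\{0\}$. The analytic map
$$y_t=R_{-1/n}\,Q_t\,R_{1/n}\,Q_t^{-1}$$
preserves the vector field $Y$. It depends continuously on $t$ and equals the identity for $t\le0$, so it fixes each of the isolated zeros of $Y$. On a component of $\{Y\ne0\}$ it is therefore a map of the flow of $Y$. By analyticity it is that flow map everywhere.

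In particular, $y_t$ commutes with $R_{1/n}$. The $n$-th power of $R_{1/n}y_t$ is $R_1$, so the $n$-th power of $y_t$ is the identity. Since $y_t$ is increasing, $y_t=\mathrm{id}$.

Thus every $Q_t$ commutes with $R_{1/n}$. It follows that $g_{exc}(t)A+g_{inh}(t)B$ has period $1/n$ for almost every $t$. Times near $0$ and $D$ show that both $A$ and $B$ have period $1/n$. The common periods of the response maps form a closed subgroup of $\mathbb R$ containing $\frac1k\mathbb Z$, so that subgroup is exactly $\frac1k\mathbb Z$. Lemma 6 applies. ∎

### 3.4 The effect of balance and input correlation

Return to one excitatory and one inhibitory impulse, with $\omega,d,r>0$ fixed. Suppose the PRCs are $C^\infty$ functions of $(\varepsilon,\theta)$ with
$$\Delta_{exc}(\theta)=\varepsilon a(\theta)+O(\varepsilon^2),\qquad \Delta_{inh}(\theta+\omega d)=\varepsilon b(\theta)+O(\varepsilon^2).$$
Expand (1) as $\Delta_{eq}=\varepsilon(a+b)+\varepsilon^2\gamma+O(\varepsilon^3)$, and define
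$$K_u(x)=b'(x)a(x+\omega u)-b(x)a'(x+\omega u),$$
$$\Gamma(x)=\gamma(x)+r\int_0^d\big[K_u(x)+K_u(x-\omega u)\big]\,du.$$
The function $K_u$ is the extra response to a *pair* of inputs separated by a time $u<d$. The function $\Gamma$ includes the average effect of neighboring inputs on one spike, in the spirit of the corrections in [12].

Write $h_f(\phi)=\int_0^1f(x)f(x+\phi)\,dx$ and $\|f\|^2=h_f(0)$. Let $\lambda$ be the Lyapunov exponent, the almost sure limit of $t^{-1}\log(\partial\theta(t)/\partial\theta(0))$. Two identical cells have *input correlation* $c$ if they share a Poisson train of rate $cr$ and each has an independent private train of rate $(1-c)r$.

**Theorem 4.** *The following hold as $\varepsilon\to0$.*

*(a) We have $\lambda=-\frac r2\varepsilon^2\|a'+b'\|^2+o(\varepsilon^2)$. If $a+b$ is constant, then*
$$\lambda=-\frac{\varepsilon^4}2\left(r\|\Gamma'\|^2+r^2\int_0^d\|K_u'\|^2du\right)+o(\varepsilon^4).\tag{12}$$
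*In that case the integral is positive unless $a$ is constant or a pure sinusoid of mean zero.*

*(b) Let $0\le c<1$. In each of the two cases below, every stationary distribution of the phase difference converges weakly to the density proportional to $1/\big(\Sigma_1(0)-\Sigma_c(\phi)\big)$, where*
$$\Sigma_c=\begin{cases}c\,h_{a+b}, & \text{if } a+b\not\equiv0,\\[3pt] c\,h_\Gamma+c^2r\displaystyle\int_0^dh_{K_u}\,du, & \text{if } b=-a\text{ and } a\text{ is not constant}.\end{cases}\tag{13}$$

The first formula in each part is the familiar one [4–7] applied to the equivalent PRC. The proof uses a standard martingale correction [19].

*Proof.* **Expansion.** Use $\nu=1$ and $\kappa=0$ for the first formula in each part. Use $\nu=2$ and $\kappa=a+b$ for the second. Then
$$S(w)(x)=x+\varepsilon\kappa|w|+\varepsilon^\nu U_w(x)+O(\varepsilon^{\nu+1}).$$
For $\nu=1$, $U_w(x)=\sum_{s\in w}(a+b)(x+\omega s)$. For $\nu=2$,
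$$U_w(x)=\sum_{s\in w}\gamma(x+\omega s)+\sum_{\substack{s,s'\in w\\0<s'-s<d}}K_{s'-s}(x+\omega s).\tag{14}$$
To obtain (14), move each inhibitory impulse next to its own excitatory impulse. This takes one exchange for each pair in the second sum, and that exchange contributes $\varepsilon^2K_{s'-s}(x+\omega s)$.

In each $C^j$ norm, the remainder divided by $\varepsilon^{\nu+1}$ is at most a polynomial in $|w|$ times $e^{O(|\varepsilon|)|w|}$. Burst sizes are geometric, so any fixed moment of this bound over a cycle stays bounded for small $\varepsilon$.

**A change of phase variable.** In part (b), form cycles from the union of the three trains. Let $T$ be the duration of a cycle, and $w$ the input to a given cell, timed from the start of the cycle. Then $\Phi=R_{\omega T}S(w)$. On periodic functions define $Pf(x)=\mathbb Ef(\Phi(x))$.

By (8), $P$ includes convolution with a wrapped exponential density. That density is bounded below, so $P$ contracts oscillations by a factor less than one, uniformly in $\varepsilon$. The convolution also gains one derivative, so $P:C^j\to C^{j+1}$ is uniformly bounded for small $\varepsilon$.

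Consequently the equation $\chi-P\chi=\mathbb E\Phi-\mathrm{id}$, taken modulo constants, has a unique periodic solution of mean zero, and $\|\chi\|_{C^3}=O(\varepsilon^\nu)$. By compactness, and uniqueness at $\varepsilon=0$, the functions $\varepsilon^{-\nu}\chi$ converge in $C^2$ to some $\chi_0$.

Put $H=\mathrm{id}+\chi$. The mean of $H(\Phi(x))-H(x)$ does not depend on $x$, and
$$H(\Phi(x))-H(x)=\omega T+\varepsilon\kappa|w|+\varepsilon^\nu M(x)+o(\varepsilon^\nu),\tag{15}$$
$$M(x)=U_w(x)+\chi_0(x+\omega T)-\chi_0(x).$$
The expansion holds in $C^1$, in any fixed moment, and $\mathbb EM$ is constant.

**The exponent.** The phase at the ends of cycles is a uniformly ergodic Markov chain. Its stationary law $\pi_\varepsilon$ tends to the uniform law. Let $J=(H\circ\Phi)'/H'$. Stationarity gives $\lambda\,\mathbb ET=\int\mathbb E\log J\,d\pi_\varepsilon$.

We have $\mathbb EJ=1$ exactly, while $J-1=\varepsilon^\nu M'+o(\varepsilon^\nu)$ and $1/J$ has bounded moments. Expanding the logarithm gives
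$$\lambda=-\frac{\varepsilon^{2\nu}}{2\,\mathbb ET}\int_0^1\mathbb E\big[M'(x)^2\big]\,dx+o(\varepsilon^{2\nu}).\tag{16}$$

**The phase difference.** Here $\kappa=0$. It suffices to sample at the ends of cycles. Indeed, the difference changes by $O(\varepsilon)$ per input, and the duration of a cycle is independent of the phases at its start.

Any weak limit of stationary laws of $(\theta_1,\theta_2)$ is invariant under simultaneous rotation by $\omega T$. Since $T$ has a density, in that limit $\theta_1$ is uniform and independent of the difference. Let $\rho$ be the law of the difference.

The increment of $H(\theta_2)-H(\theta_1)$ over a cycle has conditional mean zero. Apply stationarity to a smooth periodic function $f$ of this quantity, expand to second order using (15), and divide by $\varepsilon^{2\nu}$. In the limit,
$$\int f''\Lambda\,d\rho=0,\qquad \Lambda(\phi)=\frac1{\mathbb ET}\int_0^1\mathbb E\big[(M_2(x+\phi)-M_1(x))^2\big]\,dx,\tag{17}$$
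where $M_i$ belongs to cell $i$. So $\Lambda\rho$ is a multiple of Lebesgue measure.

**Evaluation.** Let $U_t$ be $U_w$ for the inputs in $[0,t]$, and take $x$ uniform and independent of the input. For successive cycles, with starting times $t_i$, sum the terms $M'(x+\omega t_i)$. These sums form a martingale, and the contributions of $\chi_0$ telescope. Stop at the first cycle end after $t$. The result differs from $U_t'(x)$ by $O(1)$ in $L^2$. Wald's identity and the elementary renewal theorem give
$$\frac1{\mathbb ET}\int_0^1\mathbb E\big[M'(x)^2\big]dx=\lim_{t\to\infty}\frac1t\,\mathbb E\big[U_t'(x)^2\big].$$
The same argument gives $\Lambda(\phi)=\lim t^{-1}\mathbb E[(U_{2,t}(x+\phi)-U_{1,t}(x))^2]$. For fixed $x$, both quantities being squared have means that are bounded in $t$.

Now write each counting measure as its mean plus a centered Poisson measure. Up to boundary terms, the centered version of (14) is a single integral with kernel $\Gamma(x+\omega s)$, plus a double integral over $0<s'-s<d$ with kernel $K_{s'-s}(x+\omega s)$. Integrals of different orders are orthogonal, and those of equal order obey the Wiener–Itô isometry [20]. Only common inputs contribute to covariances between cells. Single inputs thus contribute a factor $cr$, and pairs a factor $(cr)^2$. For $\nu=1$ there is only a single integral, with kernel $a+b$. In both cases, for fixed $x$,
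$$\operatorname{Cov}\big(U_{1,t}(x),U_{2,t}(x+\phi)\big)=rt\,\Sigma_c(\phi)+O(1).$$

Taking $c=1$ and $\phi=0$, with differentiated kernels, turns (16) into the formulas of part (a). We also obtain $\Lambda=2r(\Sigma_1(0)-\Sigma_c)\ge2r(1-c)\Sigma_1(0)$. This is positive: in the balanced case, $\partial_uK_u$ at $u=0$ has mean $-2\omega\|a'\|^2\ne0$. Equation (17) now proves (b).

**Positivity in (12).** Suppose $a$ is not constant and $K_u'\equiv0$ for $0\le u\le d$. Since $b=\kappa-a$,
$$\big(a(x)-\kappa\big)\,a''(x+\omega u)=a''(x)\,a(x+\omega u).$$
Taking $u=0$ gives $\kappa=0$. Whenever $a(x)\ne0$, it follows that $a''=\mu a$ on $[x,x+\omega d]$ for a constant $\mu$. A nonzero solution has isolated zeros, so this equation propagates around the circle with the same $\mu$. Its nonconstant periodic solutions are pure sinusoids of mean zero. ∎

For example, take $a(\theta)=1-\cos2\pi\theta$ and $b=-a$. The second-order term of the inhibitory PRC can be chosen to make $\Gamma=0$. Even then,
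$$\lambda\sim-8\pi^4r^2\left(d-\frac{\sin2\pi\omega d}{2\pi\omega}\right)\varepsilon^4 .$$

## 4 Discussion

I have shown that a regular feedforward circuit can be neither shortened nor tuned to abolish synchrony. Both facts come from the interaction between overlapping responses.

### 4.1 What remains of the equivalent PRC

For weak smooth impulses away from balance, Theorem 4 justifies using the equivalent PRC to study synchrony, as proposed in [12]. Theorem 1 shows that, for regular circuits, no refinement of that PRC can match spike counts to $o(\sqrt t)$. This does not rule out the weaker goal of matching the stationary phase distribution of one cell.

At balance, the pair response enters at leading order. Its average can be absorbed into $\Gamma$, but its fluctuations cannot. If $a$ is nonconstant and nonnegative, as for a type I PRC, no inhibitory PRC of the kind allowed in Theorem 4 makes the synchronization rate $o(\varepsilon^4)$. When $b=-a$ and $\Gamma=0$, the phase-difference law depends on $c^2$ instead of $c$, because both spikes of a pair must be shared.

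### 4.2 How far do these results reach?

The results assume a valid phase description, invertible resets, and Poisson input. They do not cover amplitude dynamics or resets strong enough to fold the circle. Theorems 2 and 3 concern identical cells with identical inputs, and give no numerical bound on the rate. Theorem 1 is a uniqueness result, not an estimator for finite recordings.

Whether Purkinje cells operate close enough to balance for the pair term to matter is an experimental question. Given measured excitatory and inhibitory PRCs, Theorem 4 identifies the terms whose sizes should be compared.
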